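# Exact Alignability of Noisy Datasets from Two Kernel Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datasets with low-dimensional structure are often compared through eigenvalues, which require no matching of samples or coordinates. Chen and Ma (2025) call two datasets alignable when a normalized spectral dissimilarity between their signals vanishes, and they extend this dissimilarity to kernels. We ask whether the kernel version can certify that an alignment actually exists. Without noise it cannot: in every intrinsic dimension, we construct non-congruent manifolds with distinct principal variances whose spectra agree for every rotation-invariant kernel. Any positive amount of isotropic Gaussian noise reverses the answer. For every pair of non-congruent, compactly supported signal distributions with distinct principal variances, the ratio of the two leading eigenvalues separates the noisy distributions for almost every kernel in an explicit four-parameter family. We also estimate this ratio from high-dimensional data with heteroskedastic noise, which gives a consistent test of exact alignability.

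**Keywords:** Data integration; Identifiability; Inverse spectral problems; Kernel PCA.

## 1 Introduction

Eigenvalues offer a convenient way to compare datasets recorded in different coordinate systems. They serve as fingerprints of shapes (Reuter et al., 2006) and of data distributions (Tsitsulin et al., 2020). In single-cell data integration, the comparison has a specific purpose: to decide whether a rotation and a rescaling carry the signal of one dataset onto that of another (Ma et al., 2024).

For manifold signals observed in high-dimensional noise, Chen and Ma (2025) introduced the normalized manifold spectral dissimilarity (nMSD) and defined alignability by its vanishing. Their linear nMSD is coarse by design. Their kernelized nMSD, however, has infinitely many eigenvalues at its disposal and allows a free choice of kernel. This raises a question: *if the kernelized nMSD vanishes, must the two signals be congruent?*

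Earlier work on related inverse problems gives both counterexamples and generic uniqueness results. Laplace eigenvalues do not determine a manifold (Sunada, 1985; Buser et al., 1994), and the distribution of pairwise distances does not determine a plane curve (Mémoli and Needham, 2018). Generic finite configurations are determined by their distances (Boutin and Kemper, 2004) and by spectra of similarity matrices (O'Hara, 2025). Uniqueness for general metric measure spaces is available when eigenfunctions are also retained (Maria et al., 2019). In the statistical literature on kernel spectra, noise is mainly a source of error to be controlled (El Karoui, 2010; Ding and Ma, 2023). We are not aware of an earlier result in which noise turns an incomplete spectral invariant into a complete one.

We work with the signal-plus-noise model of Chen and Ma (2025), in which the columns of dataset $k$ are
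$$Y_{i,k}=\tau_kU_kZ_{i,k}+\Sigma_k^{1/2}X_{i,k}\in\mathbb R^p,\qquad i=1,\dots,N_k,\quad k=1,2.\tag{1}$$
Here the $Z_{i,k}$ are i.i.d. from a distribution $\rho_k$ on $\mathbb R^n$, the matrix $U_k\in\mathbb R^{p\times n}$ has orthonormal columns, and $\tau_k>0$ is a scale. We take the $X_{i,k}$ to be standard Gaussian, independent of each other and of the signals. Our contributions are as follows.

- We show that no rotation-invariant kernel, nor all such kernels together, can certify alignability of noiseless manifold signals.
- We show that after Gaussian noise is added, the ratio of two eigenvalues suffices. The signals need only compact support and the eigengap condition already used by Chen and Ma (2025).
- We estimate the resulting dissimilarity under model (1), with arbitrary $U_k$ and unequal noise covariances. The estimator adds synthetic noise until both datasets carry the same amount.

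The main technical difficulty is that eigenvalues record only symmetrized products of kernel operators. Under Gaussian noise, each ordering of the operators produces a singularity in the complex bandwidth plane, and the locations of these singularities let us undo the symmetrization. We then show that an operator intertwining the ordered products forces a rigid motion. This step is related to the rigidity of disjointness-preserving intertwiners (Arendt and Kennedy, 2020), although no such property is available here. It adapts ideas from Riemannian foliations and Laplacian algebras (Lytchak and Radeschi, 2015; Mendes and Radeschi, 2019). Our counterexample adapts the seven-piece transplantation of Buser et al. (1994).

Section 2 introduces the objects, Section 3 states the results, and Section 4 presents the counterexample. All proofs are in the Supplementary Material.

We write $|\cdot|$ for the Euclidean norm, $\mathbb O(n)$ for the orthogonal group, $R_\#\rho$ for a pushforward, and $W_2$ for the quadratic Wasserstein distance. The density of $N(0,gI_n)$ is $\phi_g$, and $\rho^\sigma:=\rho*N(0,\sigma^2I_n)$.

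## 2 Signal Distributions, Spectral Dissimilarity, and Kernel Family

### 2.1 Latent signal distributions

**Assumption 2.1 (Signals).** The distribution $\rho$ on $\mathbb R^n$, $n\ge2$, is centered and compactly supported. Its covariance $M$ has trace one and eigenvalues $\mathcal D_1>\dots>\mathcal D_n>\mathcal D_{n+1}:=0$.

The trace condition only fixes the scale in (1). Assumption 2.1 follows from the manifold and eigengap conditions of Chen and Ma (2025), but requires no smoothness. As they do, we take the two latent dimensions to be equal.

**Definition 2.1 (Exact alignability).** Two datasets are *exactly alignable* if $\rho_1$ and $\rho_2$ are congruent, that is, $\rho_2=R_\#\rho_1$ for some $R\in\mathbb O(n)$.

### 2.2 Kernel spectral dissimilarity

Let $K$ be a continuous positive semidefinite kernel, and let $\mu$ be a distribution with $\int K(x,x)\,d\mu<\infty$. Denote by $\lambda_1(K,\mu)\ge\lambda_2(K,\mu)\ge\cdots$ the eigenvalues of the centered kernel covariance operator. Its nonzero eigenvalues are those of $PT_KP$, where $T_K$ is the integral operator on $L^2(\mu)$ and $P$ projects onto functions with mean zero. When $\lambda_1>0$, the profile and the kernelized nMSD are
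$$\Pi_r^{(K)}(\mu)=\frac{(\lambda_1,\dots,\lambda_r)}{\lambda_1+\dots+\lambda_r},\qquad d_r^{(K)}(\mu_1,\mu_2)=\big|\Pi_r^{(K)}(\mu_1)-\Pi_r^{(K)}(\mu_2)\big|.$$
We call $K$ *rotation-invariant* if $K(Rx,Ry)=K(x,y)$ for all $R\in\mathbb O(n)$. This covers all radial and dot-product kernels, and it ensures that congruent distributions have dissimilarity zero.

### 2.3 A four-parameter family of kernels

Fix $\sigma>0$. For $\vartheta=(a_0,a_1,a_2,s)$, let
$$K_\vartheta(x,y)=\frac{\langle x,y\rangle}{\sigma^2}+a_0e^{-s|x-y|^2/2\sigma^2}+a_1e^{-|x-y|^2/2\sigma^2}+a_2e^{-|x-y|^2/4\sigma^2}.$$
The parameter ranges over $\Theta_\delta=\{\vartheta\in(0,\infty)^4:a_0+a_1+a_2<\delta\}$. We write $\mathbb Q$ for the uniform distribution on $\Theta_\delta\cap\{s<1\}$.

## 3 Main results

### 3.1 Non-identifiability from noiseless spectra

**Theorem 3.1 (Manifolds that no kernel distinguishes).** *For every $m\ge1$, there are $2^m$ pairwise non-congruent distributions on $\mathbb R^{12m}$ with the following properties.*

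1. *Each satisfies Assumption 2.1 and has a smooth positive density on a smoothly embedded $m$-dimensional torus.*
2. *For every rotation-invariant kernel $K$, they all have the same eigenvalues $\lambda_j(K,\cdot)$, $j\ge1$.*

These signals satisfy the manifold and eigengap conditions of Chen and Ma (2025), and their kernelized nMSD vanishes at every rank. Tuning the kernel or increasing $r$ therefore cannot repair the failure.

### 3.2 Identifiability under Gaussian noise

**Theorem 3.2 (Two eigenvalues suffice).** *Let $\rho_1,\rho_2$ satisfy Assumption 2.1 and let $\sigma>0$ be arbitrary. Take $\delta>0$ with $\sigma^2\delta\le\min\{\mathcal D_1-\mathcal D_2,\mathcal D_2-\mathcal D_3\}$ for both distributions. If $\rho_1$ and $\rho_2$ are not congruent, then*
$$\frac{\lambda_1(K_\vartheta,\rho_1^\sigma)}{\lambda_2(K_\vartheta,\rho_1^\sigma)}\ne\frac{\lambda_1(K_\vartheta,\rho_2^\sigma)}{\lambda_2(K_\vartheta,\rho_2^\sigma)}$$
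*for all $\vartheta$ in an open subset of $\Theta_\delta$ of full Lebesgue measure. Consequently, for $\vartheta\sim\mathbb Q$ and every $r\ge2$, almost surely*
$$d_r^{(K_\vartheta)}(\rho_1^\sigma,\rho_2^\sigma)=0\iff\rho_1\text{ and }\rho_2\text{ are congruent}.$$

In particular, arbitrarily weak noise separates the manifolds of Theorem 3.1. Noise adds no information to the distribution, but it changes which features the spectrum records. For a Gaussian kernel, the trace of a power of the noiseless operator involves only consecutive distances along a random polygon. Integrating out the noise at the vertices couples all pairs of vertices.

The same conclusion holds for bounded radial kernels with unrestricted weights, if the rank is allowed to grow.

**Corollary 3.3 (Mixtures of Gaussian kernels).** *Let $\rho_1,\rho_2$ satisfy Assumption 2.1 and be non-congruent, and let $\sigma>0$. For almost every $(a,s)\in(0,\infty)^8$, the kernel $K(x,y)=\sum_{i=1}^4a_ie^{-s_i|x-y|^2/2}$ satisfies $d_r^{(K)}(\rho_1^\sigma,\rho_2^\sigma)>0$ for all large $r$.*

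The exceptional kernels in Theorem 3.2 depend on the pair of signals. Averaging over the kernel removes this dependence.

**Corollary 3.4 (A spectral metric on shapes).** *Consider the distributions satisfying Assumption 2.1 that are supported in a fixed closed ball about the origin and have $\mathcal D_j-\mathcal D_{j+1}\ge\sigma^2\delta$ for all $j\le n$. On their congruence classes,*
$$\bar d(\rho_1,\rho_2)=\int d_2^{(K_\vartheta)}(\rho_1^\sigma,\rho_2^\sigma)\,\mathbb Q(d\vartheta)$$
*is a metric. It induces the same topology as $\min_{R\in\mathbb O(n)}W_2(R_\#\rho_1,\rho_2)$.*

### 3.3 Exact alignability inference in high dimensions

We return to model (1), with $n$, $\rho_k$ and $\tau_k$ fixed and $p=O(N_k)$. Split each dataset into four groups of equal size, discarding at most three columns. Put $N=\min(N_1,N_2)$.

**Assumption 3.1 (Noise and signal strength).** There are constants $c_0,C_0>0$ and a sequence $\varepsilon_N\to0$ such that, for each dataset:

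1. $\|\Sigma_k\|_{\rm op}\le C_0$, and a symmetric estimator with $\|\widehat\Sigma_k-\Sigma_k\|_{\rm op}=O_{\mathbb P}(\varepsilon_N)$ is available.
2. With probability tending to one, the $n$-th singular value of the first group's data matrix exceeds the operator norm of its noise matrix by at least $c_0\sqrt{N_k/4}$.

Condition 2 asks for $n$ outliers in the first group. Condition 1 holds for bounded block-constant diagonal noise with known blocks of minimal length $m_p\to\infty$. Indeed, averaging the sample variances within blocks has bias at most $\tau_k^2/m_p$, so Bernstein's inequality gives $\varepsilon_N=m_p^{-1}+\sqrt{(\log p)/N}$.

> **Algorithm 1: Profile estimation by noise equalization**
>
> **Input:** one dataset; $n$, $\widehat\Sigma$, $\sigma$, $\vartheta$ and $r$.
>
> 1. **Project.** Let $Q_1,Q_2,Q_3$ be the sample second-moment matrices of the first three groups. Let $V\in\mathbb R^{p\times n}$ contain the leading eigenvectors of $Q_1$.
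> 2. **Correct the distortion.** Set $\widehat H_1=V^\top(Q_2-\widehat\Sigma)V$. Let $\widehat H_2$ be the symmetric part of $V^\top(Q_2-\widehat\Sigma)(Q_3-\widehat\Sigma)V$. Set $\widehat A=\{\operatorname{Tr}(\widehat H_1^{-1}\widehat H_2)\,\widehat H_1\widehat H_2^{-1}\widehat H_1\}^{1/2}$.
> 3. **Equalize the noise.** For each $Y_i$ in the fourth group, draw an independent $\xi_i\sim N(0,I_n)$ and set $\widehat Z_i=\widehat A^{-1}V^\top Y_i+(\sigma^2I_n-\widehat A^{-1}V^\top\widehat\Sigma V\widehat A^{-1})^{1/2}\xi_i$.
>
> **Output:** the profile $\Pi_r^{(K_\vartheta)}$ of the empirical distribution of the $\widehat Z_i$, or an arbitrary profile if a step is undefined.

**Theorem 3.5 (Consistent test of exact alignability).** *Suppose Assumptions 2.1 and 3.1 hold, $\sigma^2>C_0/c_0^2$, $r\ge2$, and $\delta$ is as in Theorem 3.2. Let $\widehat d_r$ be the Euclidean distance between the outputs of Algorithm 1 on the two datasets. For every $\vartheta\in\Theta_\delta$,*
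$$\widehat d_r=d_r^{(K_\vartheta)}(\rho_1^\sigma,\rho_2^\sigma)+O_{\mathbb P}(N^{-1/2}+\varepsilon_N).$$
*Draw $\vartheta\sim\mathbb Q$ once, and reject when $\widehat d_r>(N^{-1/2}+\varepsilon_N)^{1/2}$. The rejection probability tends to zero if the datasets are exactly alignable, and to one otherwise.*

**Remark 3.6 (Scope).** Theorem 3.2 gives no explicit lower bound on the separation, so we make no claim about finite-sample power. We do not know whether the eigengap condition can be dropped, or whether Gaussian kernels suffice without mixing.

## 4 An explicit pair of curves

Identify $\mathbb R^{12}$ with $\mathbb C^6$ and write $\omega^t=e^{2\pi it/7}$. The unit vectors $v_j=3^{-1/2}(\omega^j,\omega^{2j},\omega^{3j})$, $j\in\mathbb Z_7$, form a regular simplex: their real inner products equal $-1/6$.

Let $\mathcal I_0=[0.1,0.2]+\mathbb Z$ and $\mathcal I_1=[0.4,0.5]+\mathbb Z$. Choose smooth, nonnegative, 1-periodic functions such that:

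- $\beta_0$ and $\beta_1$ are supported in $\mathcal I_0$ and $\mathcal I_1$, with maxima $4$ and $2$;
- $\alpha_0,\alpha_1\le1$, with $\alpha_0$ vanishing exactly on $\mathcal I_1$ and $\alpha_1$ exactly on $\mathcal I_0$.

Take the involutions $\pi_1=(0\;3)(5\;6)$ and $\pi_2=(1\;5)(2\;3)$ of $\mathbb Z_7$. For $t\in\mathbb R/7\mathbb Z$ and small $\epsilon\in(0,1)$, set
$$\iota_k(t)=\Big(\beta_0(t)v_{\lfloor t\rfloor}+\beta_1(t)v_{\pi_k(\lfloor t\rfloor)},\ \ \alpha_0(t)\omega^t,\ \ \tfrac12\alpha_0(t)\omega^{t+\lfloor t+0.55\rfloor},\ \ \epsilon\,\alpha_1(t)\omega^{3t}\Big).\tag{2}$$
Each curve makes seven long and seven short excursions in the directions of the simplex vertices. The curves differ only in the order of the short excursions. With $t$ uniform and a common rescaling, they give the case $m=1$ of Theorem 3.1.

# Supplementary Material

We repeatedly use the fact that a real-analytic function on a connected open set is identically zero if it vanishes on a set of positive measure.

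## S1 Proof of Theorem 3.2

Rescale space so that $\sigma=1$. The trace normalization is not used in this section. Write $\rho,\rho'$ for the two signals, and use primes for objects attached to the second. Rotate each signal so that its covariance is diagonal with decreasing entries.

Let $\mu$ have density $f=\rho*\phi_1$, and put $\ell_j=1+\mathcal D_j$. The functions $e_0=1$ and $e_j(y)=y_j/\sqrt{\ell_j}$ are orthonormal in $L^2(\mu)$. The linear kernel has operator $L=\sum_{j=1}^n\ell_j\,e_j\otimes e_j$.

Let $T(s)$ be the operator on $L^2(\mu)$ with kernel $G_s(x-y)$, where $G_s(x)=e^{-s|x|^2/2}$. It is positive and has trace one. For $b\in\{1,2\}$ put $T_b=T(1/b)$. For a word $w=b_1\cdots b_l$ of length $|w|=l$, put $T_w=T_{b_1}\cdots T_{b_l}$, with $T_\emptyset=I$. The centered operator of $K_\vartheta$ is
$$L+PTP,\qquad T=a_0T(s)+a_1T_1+a_2T_2.$$

### S1.1 Separating ordered products

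For $\gamma>0$, let $\mathcal F_\gamma$ be the space of functions of $s>0$ of the form $\zeta^{n/2}\chi(\zeta)$, where $\zeta=(1+\gamma s)^{-1}$ and $\chi$ is entire. Attach a number to each word by the recursion
$$h_\emptyset=0,\qquad h_{bv}=\frac1{2+b-h_v}.$$

**Lemma S1.1 (Separation).**

1. *The spaces $\mathcal F_\gamma$, $\gamma>0$, are linearly independent.*
2. *We have $0\le h_w<1/2$. Moreover, $h_u+h_v=h_w$ only if $(u,v)$ is $(w,\emptyset)$ or $(\emptyset,w)$.*
3. *For all words $u,v$ and $0\le i,j\le n$, the function $s\mapsto\langle T_ue_i,T(s)T_ve_j\rangle$ lies in $\mathcal F_{2-h_u-h_v}$.*

*Proof.* (1) Suppose a finite sum $\sum_iF_i$ vanishes, where $F_i\in\mathcal F_{\gamma_i}$ and $\gamma_1>\gamma_2>\cdots$. Each $F_i$ extends holomorphically to $\mathbb C\setminus(-\infty,-1/\gamma_i]$. Hence $F_1=-\sum_{i\ge2}F_i$ is bounded near $s=-1/\gamma_1$. This means that $|\zeta|^{n/2}|\chi_1(\zeta)|$ is bounded for large $\zeta$ off the negative axis, and by continuity on it. Liouville's theorem gives $\chi_1=0$, and induction finishes the argument.

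(2) If $0\le h_v<1/2$, then $h_{1v}\in[1/3,2/5)$ and $h_{2v}\in[1/4,2/7)$. Thus for nonempty $w$, the number $h_w$ is nonzero and determines both the first letter and the number attached to the rest of the word. So $w\mapsto h_w$ is injective. If $u$ and $v$ are both nonempty, then $h_u+h_v\ge1/2>h_w$.

(3) Let $\mathcal G_g$ be the span of the functions $\partial^\alpha(\nu*\phi_g)$, where $\nu$ is a compactly supported finite signed measure. The identity
$$y_j\phi_g(y-x)=x_j\phi_g(y-x)-g\,\partial_j\phi_g(y-x)$$
shows that $\mathcal G_g$ is also the span of the polynomial multiples of the functions $\nu*\phi_g$. Convolution with $G_{1/b}$ maps $\mathcal G_g$ into $\mathcal G_{g+b}$. Products satisfy $\mathcal G_g\mathcal G_{g'}\subset\mathcal G_{gg'/(g+g')}$, because
$$\phi_g(y-x)\phi_{g'}(y-x')=\phi_{g+g'}(x-x')\,\phi_{gg'/(g+g')}\Big(y-\frac{g'x+gx'}{g+g'}\Big).$$
Now $fe_j\in\mathcal G_1$ and $fT_{bv}e_j=f\cdot\{G_{1/b}*(fT_ve_j)\}$. By induction, $fT_ve_j\in\mathcal G_{1-h_v}$.

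With $\gamma=2-h_u-h_v$, the inner product in (3) is therefore a finite sum of terms
$$\iint\partial^\alpha(G_s*\phi_\gamma)(x-x')\,\nu(dx)\nu'(dx').$$
Each lies in $\mathcal F_\gamma$, since $(G_s*\phi_\gamma)(x)=\zeta^{n/2}\exp\{-(1-\zeta)|x|^2/2\gamma\}$ and the measures have compact support. ∎

### S1.2 Expanding the eigenvalue ratio

The operator $PTP$ is positive with norm less than $\delta$. By Weyl's inequality, $\lambda_1>\lambda_2>\lambda_3$ throughout $\Theta_\delta$. The map $s\mapsto T(s)$ is holomorphic on $\operatorname{Re}s>0$, and a simple isolated eigenvalue of a holomorphic family of bounded operators is holomorphic (Kato, 1966, Chapter VII). Hence $\Psi=\log(\lambda_1/\lambda_2)$ is real-analytic on $\Theta_\delta$.

**Lemma S1.2 (Word identities).** *Put $m_j(w)=\ell_j^{-|w|}\langle e_j,T_we_j\rangle$. If $\Psi=\Psi'$ on $\Theta_\delta$, then for every word $w$,*
$$m_1(w)-m_2(w)=m_1'(w)-m_2'(w).\tag{S1}$$

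*Proof.* Fix $j\in\{1,2\}$ and a small circle about $\ell_j$. The Fredholm determinant
$$\det\{I-(z-L)^{-1}PTP\}=\frac{\det\{I-(L+PTP)/z\}}{\det(I-L/z)}$$
has, for small $a=(a_0,a_1,a_2)$, a numerator and a denominator whose only zeros inside the circle are simple zeros at $\lambda_j$ and $\ell_j$. The argument principle, integration by parts and the series for the log-determinant give
$$\log\frac{\lambda_j}{\ell_j}=\sum_{l\ge1}\frac1{2\pi i\,l}\oint\operatorname{Tr}\big[\{P(z-L)^{-1}PT\}^l\big]\frac{dz}z.$$
The $l$-th term is homogeneous of degree $l$ in $a$. We have $P(z-L)^{-1}P=z^{-1}\{I+E(z)\}$, where
$$E(z)=-e_0\otimes e_0+\sum_{i=1}^n\frac{\ell_i}{z-\ell_i}\,e_i\otimes e_i.$$

Expand the $l$-th power. The term with no factor $E$ is holomorphic inside the circle and contributes nothing. The $l$ terms with one factor $E$ together contribute $\ell_j^{-l}\langle e_j,T^le_j\rangle$. The remaining terms contribute a polynomial in the quantities $\langle e_i,T^ke_{i'}\rangle$ with $k<l$, whose coefficients do not depend on $\vartheta$.

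Take the part of $\Psi$ that has degree $l$ in $a$ and degree one in $a_0$, and evaluate it at $a=(1,1,1)$. The result is
$$\sum_{|u|+|v|=l-1}\Big\{\ell_1^{-l}\langle T_ue_1,T(s)T_ve_1\rangle-\ell_2^{-l}\langle T_ue_2,T(s)T_ve_2\rangle\Big\}+\mathcal R_l(s).\tag{S2}$$
Here $\mathcal R_l$ is a linear combination, with coefficients independent of $s$, of functions $\langle T_ue_i,T(s)T_ve_{i'}\rangle$ with $|u|+|v|<l-1$.

Fix a word $w$ of length $l-1$. By Lemma S1.1, the component of (S2) in $\mathcal F_{2-h_w}$ is
$$\ell_1^{-l}\langle e_1,T(s)T_we_1\rangle-\ell_2^{-l}\langle e_2,T(s)T_we_2\rangle,$$
multiplied by two if $w\ne\emptyset$. The numbers $h_w$ do not depend on the signal, so this component is the same for $\rho$ and $\rho'$. Setting $s=1$ and $s=1/2$ proves (S1) for the words $1w$ and $2w$. For the empty word, both sides vanish. ∎

### S1.3 Local coordinates generated by the density

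Write $\Gamma(u,v)=\nabla u\cdot\nabla v$. Let $\mathcal E$ be the smallest set of functions that contains $f$ and is closed under $\Gamma$. Its elements are Schwartz functions. They are also *entire*, meaning that they extend holomorphically to $\mathbb C^n$.

**Lemma S1.3 (Full rank).** *There are $q_1,\dots,q_n\in\mathcal E$ whose Jacobian determinant is not identically zero.*

Step 1 below is a local version of the fact that the basic functions of a singular Riemannian foliation of a sphere are preserved by the Laplacian (Lytchak and Radeschi, 2015). The use of quadratic forms in Step 2 follows Mendes and Radeschi (2019).

*Proof.* Choose $q=(q_1,\dots,q_k)$ from $\mathcal E$ with gradients independent at some point, and with $k\ge1$ maximal. Suppose $k<n$. Near that point, take an open set $\Omega$ that is a box in a coordinate system beginning with $q_1,\dots,q_k$. The fibers of $q|_\Omega$ are connected.

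Let $\mathcal A$ be the algebra of real entire functions that are constant on each of these fibers. Maximality gives $\mathcal E\subset\mathcal A$. In particular $g^{ij}:=\Gamma(q_i,q_j)\in\mathcal A$, so $\mathcal A$ is closed under $\Gamma$ by the chain rule. Moreover, $q|_\Omega$ is a Riemannian submersion for the metric $(g_{ij})=(g^{ij})^{-1}$ on its image.

*Step 1: $\mathcal A$ is closed under $\Delta$.* The trace of the Hessian of $u$ along a fiber is
$$\Delta_{\rm fib}u=\Delta u-\sum_{i,j}g_{ij}\nabla^2u(\nabla q_i,\nabla q_j).$$
For $u\in\mathcal A$ the sum is constant on fibers, because
$$2\nabla^2u(\nabla q_i,\nabla q_j)=\Gamma(q_i,\Gamma(u,q_j))+\Gamma(q_j,\Gamma(u,q_i))-\Gamma(u,g^{ij}).$$
It therefore suffices to show that $\Delta_{\rm fib}u$ is constant on each fiber $S$.

For $y\in S$, put $y_t=y+t\nabla u(y)$. In a Riemannian submersion, a geodesic that starts orthogonal to a fiber stays orthogonal to the fibers and projects to a geodesic (O'Neill, 1967). The projected initial velocity $(\Gamma(q_i,u))_i$ is constant on $S$. Hence, for $v\in\mathcal A$, the values $v(y_t)$ at any two starting points in $S$ agree for small real $t$, and then for all $t\in\mathbb C$. In particular,
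$$\mathcal Z=\{t\in\mathbb C:\det(g^{ij})(y_t)=0\}$$
is a discrete set that does not depend on $y\in S$.

Let $\eta_1,\dots,\eta_{n-k}$ be an orthonormal basis of the tangent space of $S$ at $y$, and set
$$\eta_i(t)=\eta_i+t\nabla^2u(y)\eta_i,\qquad J_y(t)=\det\big[\eta_i(t)\cdot\eta_j(t)\big].$$
Then $J_y$ is a polynomial with $J_y(0)=1$ and $J_y'(0)=2\Delta_{\rm fib}u(y)$. For small real $t$, the $\eta_i(t)$ form a basis of the tangent space of the fiber through $y_t$. Orthogonality to that fiber gives
$$\nabla u(y)=\sum_lc_l(t)\nabla q_l(y_t),\qquad c_l(t)=\sum_jg_{lj}(y_t)\frac{d}{dt}q_j(y_t).$$
The $c_l$ do not depend on $y\in S$. Differentiating in $y$ along $\eta_i$ yields $\eta_i'(t)=\sum_lc_l(t)\nabla^2q_l(y_t)\eta_i(t)$. By Jacobi's formula,
$$\frac{J_y'(t)}{J_y(t)}=2\sum_lc_l(t)\,\Delta_{\rm fib}q_l(y_t).$$

The right side extends holomorphically to $\mathbb C\setminus\mathcal Z$, so all zeros of $J_y$ lie in $\mathcal Z$. Only countably many polynomials have their zeros in $\mathcal Z$ and take the value one at the origin. Since $y\mapsto J_y$ is continuous and $S$ is connected, $J_y$ does not depend on $y$. Thus $\Delta_{\rm fib}u$ is constant on $S$.

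*Step 2: the contradiction.* Let $f_t=\rho*\phi_t$. Its $t$-derivatives at $t=1$ are $2^{-j}\Delta^jf\in\mathcal A$. By analyticity in $t$, every $f_t$ is constant on the fibers. The same then holds for $\int e^{-z|y-x|^2}\rho(dx)$ for every $z>0$, and hence for the polynomials
$$p_j(y)=\int|y-x|^{2j}\rho(dx).$$
From $p_1$ we get $|y|^2\in\mathcal A$. Since $\Gamma(|y|^2,u)=2y\cdot\nabla u$, the homogeneous parts of any polynomial in $\mathcal A$ lie in $\mathcal A$. The quadratic part of $p_2$ is $4y^\top My+2|y|^2\operatorname{Tr}M$, so $y^\top My\in\mathcal A$. The identity $\Gamma(y^\top My,y^\top M^jy)=4y^\top M^{j+1}y$ now gives $y^\top M^jy\in\mathcal A$ for all $j\ge0$.

The eigenvalues of $M$ are distinct, so the gradients $2M^jy$, $0\le j<n$, are independent whenever no coordinate of $y$ vanishes. But on $\Omega$, all gradients of elements of $\mathcal A$ lie in the span of $\nabla q_1,\dots,\nabla q_k$. This contradicts $k<n$. ∎

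### S1.4 Rigidity of intertwining operators

**Proposition S1.4.** *Suppose that $c>0$ and that a nonzero bounded operator $W:L^2(\mu)\to L^2(\mu')$ satisfies $WT_b=cT_b'W$ for $b=1,2$. Then $c=1$, and $\rho$ and $\rho'$ are congruent.*

*Proof. Step 1: separating the density from the heat operator.* Multiplication by the square root of the density identifies each of the two spaces with $L^2(\mathbb R^n)$. Put $\tilde f=cf'$ and $H=e^{\Delta/2}$. Let $F$ and $\tilde F$ denote multiplication by $f^{1/2}$ and $\tilde f^{1/2}$. The hypothesis becomes $WFH^bF=\tilde FH^b\tilde FW$ for $b=1,2$. With $C=HF$ and $\tilde C=H\tilde F$, this reads
$$WFC=\tilde F\tilde CW,\qquad WC^*C=\tilde C^*\tilde CW.$$

Both $C$ and $\tilde C$ are injective with dense range. Their polar decompositions $C=J|C|$ and $\tilde C=\tilde J|\tilde C|$ therefore have unitary factors. The second identity gives $W|C|=|\tilde C|W$. Hence $\widetilde W:=\tilde JWJ^*\ne0$ satisfies
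$$\widetilde WC=\tilde CW,\qquad WC^*=\tilde C^*\widetilde W.$$
The first identity now gives $WFC=\tilde F\widetilde WC$, so $WF=\tilde F\widetilde W$. Since $FC=C^*F$ and $\tilde F\tilde C=\tilde C^*\tilde F$, it also gives $\tilde C^*\widetilde WF=\tilde C^*\tilde FW$, so $\widetilde WF=\tilde FW$. It follows that
$$\widetilde WF^2=\tilde F^2\widetilde W,\qquad\widetilde WHF=H\tilde FW=H\widetilde WF.$$
Thus $\widetilde W$ intertwines multiplication by $f$ and by $\tilde f$. As $F$ has dense range, $\widetilde W$ also commutes with $H$. By the spectral theorem, it preserves the domain of $\Delta$ and commutes with $\Delta$ there.

*Step 2: further multiplication operators.* Multiplication by Schwartz functions $u,v$ preserves the domain of $\Delta$, and $[[\Delta,u],v]=2\Gamma(u,v)$ on it. So if $\widetilde W$ intertwines $u$ with $\tilde u$ and $v$ with $\tilde v$, it intertwines $\Gamma(u,v)$ with $\Gamma(\tilde u,\tilde v)$.

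Take $q=(q_1,\dots,q_n)$ from Lemma S1.3. Build $\tilde q$ from $\tilde f$ by the same operations that build $q$ from $f$. Define the bounded analytic maps
$$\Xi=\big(q,\ (\Gamma(q_i,q_j))_{i,j},\ f\big),\qquad\tilde\Xi=\big(\tilde q,\ (\Gamma(\tilde q_i,\tilde q_j))_{i,j},\ \tilde f\big).$$
Then $\widetilde W\psi(\Xi)=\psi(\tilde\Xi)\widetilde W$ for polynomials $\psi$. By uniform approximation and a monotone class argument, this holds for all bounded Borel $\psi$.

*Step 3: the rigid motion.* The Jacobian of $q$ is nonzero almost everywhere. So countably many open balls, on each of which $q$ is a diffeomorphism, cover almost all of $\mathbb R^n$. One such ball $O$ has $\widetilde W1_O\ne0$. For the $\sigma$-compact set $B=\Xi(O)$,
$$1_B(\tilde\Xi)\,\widetilde W1_O=\widetilde W\,1_B(\Xi)1_O=\widetilde W1_O\ne0.$$
Hence $\tilde\Xi^{-1}(B)$ has positive measure.

The map $\Phi=(q|_O)^{-1}\circ\tilde q$ is analytic on the open set $\tilde q^{-1}(q(O))$, and $\Xi\circ\Phi=\tilde\Xi$ on its subset $\tilde\Xi^{-1}(B)$. This equality therefore holds on a whole connected component. On that component,
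$$D\tilde q=Dq(\Phi)\,D\Phi,\qquad D\tilde q\,D\tilde q^\top=Dq(\Phi)\,Dq(\Phi)^\top.$$
Since $Dq(\Phi)$ is invertible, $D\Phi\,D\Phi^\top=I$. Thus $\Phi(y)=Ry+y_0$ there, with $R\in\mathbb O(n)$.

The last coordinate of $\Xi$ gives $cf'(y)=f(Ry+y_0)$ on an open set, and so everywhere. Integration gives $c=1$, and centering gives $y_0=0$. Dividing the Fourier transforms by that of $\phi_1$ yields $\rho=R_\#\rho'$. ∎

### S1.5 Completing the proof

The set $\{\Psi\ne\Psi'\}$ is open. If it does not have full measure, then $\Psi=\Psi'$ on $\Theta_\delta$, and (S1) holds. Define the self-adjoint operators and vectors
$$A_b=\frac{T_b}{\ell_1}\oplus\frac{T_b'}{\ell_2'},\quad\xi=(e_1,e_2'),\qquad B_b=\frac{T_b'}{\ell_1'}\oplus\frac{T_b}{\ell_2},\quad\eta=(e_1',e_2).$$
Identity (S1) says that $\langle\xi,A_w\xi\rangle=\langle\eta,B_w\eta\rangle$ for all words. Therefore $A_w\xi\mapsto B_w\eta$ extends to an isometry on the closed span of the $A_w\xi$. Extend it by zero on the orthogonal complement, which is also invariant under each $A_b$. The resulting operator $W$ satisfies $WA_b=B_bW$ and $W^*\eta=\xi$.

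Write $W(\psi,0)=(W^{(1)}\psi,W^{(2)}\psi)$. Since $\langle W(e_1,0),\eta\rangle=1$, the two components are not both zero. They satisfy
$$W^{(1)}T_b=\frac{\ell_1}{\ell_1'}T_b'W^{(1)},\qquad W^{(2)}T_b=\frac{\ell_1}{\ell_2}T_bW^{(2)}.$$
Proposition S1.4, applied with both signals equal to $\rho$, forces $W^{(2)}=0$ because $\ell_1\ne\ell_2$. Hence $W^{(1)}\ne0$, and the same proposition shows that $\rho$ and $\rho'$ are congruent.

For the final equivalence, $d_r^{(K_\vartheta)}=0$ with $r\ge2$ implies $\Psi=\Psi'$ at $\vartheta$. The converse follows from rotation invariance. ∎

## S2 Proofs of Corollaries 3.3 and 3.4

*Proof of Corollary 3.3.* Again take $\sigma=1$, and let $A,A'$ be the two centered operators. If $d_r^{(K)}=0$ for infinitely many $r$, their spectra are proportional. Equivalently,
$$\operatorname{Tr}(A^j)(\operatorname{Tr}A')^j=\operatorname{Tr}(A'^j)(\operatorname{Tr}A)^j\quad\text{for all }j\ge2.$$
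These identities are analytic in $(a,s)$. If they hold on a set of positive measure, they hold everywhere, so $\lambda_1\lambda_2'=\lambda_1'\lambda_2$ for all mixtures.

Choose the first three components as in $K_\vartheta$, put $a_4=1/s_4$, and let $s_4\to0$. Then $\{G_{s_4}(x-y)-1\}/s_4\to-|x-y|^2/2$ in $L^2(\mu\otimes\mu)$, so $PT(s_4)P/s_4\to L$ in norm. The eigenvalue ratios thus agree for every $K_\vartheta$, contradicting Theorem 3.2. ∎

**Lemma S2.1 (Stability).** *Let $\Lambda^2=(1+a_0s+a_1+a_2/2)/\sigma^2$. For distributions $\mu,\nu$ with finite second moments,*
$$\big|\lambda_j(K_\vartheta,\mu)^{1/2}-\lambda_j(K_\vartheta,\nu)^{1/2}\big|\le\Lambda\,W_2(\mu,\nu).$$

*Proof.* Since $1-e^{-x}\le x$, the feature map $\varphi$ of $K_\vartheta$ is $\Lambda$-Lipschitz. For $Y\sim\mu$, the numbers $\lambda_j^{1/2}$ are the singular values of the map $h\mapsto\langle h,\varphi(Y)-\mathbb E\varphi(Y)\rangle$ from the feature space into $L^2$ of the underlying probability space. Under an optimal coupling of $\mu$ and $\nu$, the two maps differ by at most $\Lambda W_2(\mu,\nu)$ in norm. Weyl's inequality finishes the proof. ∎

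*Proof of Corollary 3.4.* Symmetry and the triangle inequality are immediate, and Theorem 3.2 gives definiteness. On the stated class and the support of $\mathbb Q$, the eigenvalue $\lambda_1$ is bounded above and is at least one. Convolution does not increase $W_2$, so Lemma S2.1 and rotation invariance give
$$\bar d(\rho_1,\rho_2)\le C\min_RW_2(R_\#\rho_1,\rho_2).$$
The class is compact in $W_2$. A continuous bijection from a compact space onto a metric space is a homeomorphism. ∎

## S3 Proof of Theorem 3.5

Fix one dataset, drop its index, and put $\Delta_N=N^{-1/2}+\varepsilon_N$ and $A=\tau V^\top U$.

*Step 1: $A$ is well conditioned.* Since $\mathcal D_1<1$, the sample second-moment matrix of the first group's $Z_i$ has norm at most one with probability tending to one. Let $\nu$ be the operator norm of that group's noise matrix, divided by the square root of the group size. For every unit vector $x\in\mathbb R^n$,
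$$\lambda_n(Q_1)^{1/2}\le(x^\top V^\top Q_1Vx)^{1/2}\le|A^\top x|+\nu.$$
By Assumption 3.1, the singular values of $A$ lie in $[c_0,\tau]$ with probability tending to one. We condition on the first group and work on this event.

*Step 2: estimating $A$ up to rotation.* Put $M_p=\tau^2UMU^\top$ and
$$H_1=V^\top M_pV=AMA^\top,\qquad H_2=V^\top M_p^2V=\tau^2AM^2A^\top.$$
As $\operatorname{Tr}M=1$, we have $\operatorname{Tr}(H_1^{-1}H_2)\,H_1H_2^{-1}H_1=AA^\top$.

For $l=2,3$, let $E_l=(Q_l-\mathbb EQ_l)V$. The bound $\mathbb E\langle x,Y_i\rangle^4\le C|x|^4$ shows that each column of $E_l$ is centered with covariance at most $CI_p$ divided by the sample size. Hence $\|E_l\|_{\rm F}=O_{\mathbb P}(1)$. Also $x^\top E_l=O_{\mathbb P}(N^{-1/2})$ for every $x$ with $|x|=O_{\mathbb P}(1)$ that is independent of group $l$. Apply this to the columns of $V$ and $M_pV$, and for $l=3$ also to those of $E_2$. Since
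$$(Q_l-\widehat\Sigma)V=M_pV+E_l+(\Sigma-\widehat\Sigma)V,$$
we obtain $\widehat H_j=H_j+O_{\mathbb P}(\Delta_N)$ for $j=1,2$. The $H_j$ lie in a fixed compact set of positive definite matrices. Therefore $\widehat A=A_0+O_{\mathbb P}(\Delta_N)$, where $A_0=(AA^\top)^{1/2}$.

*Step 3: comparison with oracle scores.* The matrix $R=A_0^{-1}A$ is orthogonal. The matrix $\Omega=A_0^{-1}V^\top\Sigma VA_0^{-1}$ has norm at most $C_0/c_0^2<\sigma^2$. Thus, in the fourth group, the vectors
$$Z_i^\circ=A_0^{-1}V^\top Y_i+(\sigma^2I_n-\Omega)^{1/2}\xi_i$$
are i.i.d. from $R_\#\rho^\sigma$. By Step 2, the root mean square of $|\widehat Z_i-Z_i^\circ|$ is $O_{\mathbb P}(\Delta_N)$.

Since $\mathbb EK_\vartheta(Z_i^\circ,Z_i^\circ)^2$ is finite and does not depend on $R$, the empirical kernel covariance operator of the $Z_i^\circ$ has Hilbert–Schmidt error $O_{\mathbb P}(N^{-1/2})$. Weyl's inequality and Lemma S2.1 show that the eigenvalues computed from the $\widehat Z_i$ equal $\lambda_j(K_\vartheta,\rho^\sigma)+O_{\mathbb P}(\Delta_N)$. As $\lambda_1(K_\vartheta,\rho^\sigma)\ge1$, normalization preserves this rate.

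The statement about the test follows from Theorem 3.2 and dominated convergence in $\vartheta$. ∎

## S4 Proof of Theorem 3.1

Write the complex coordinates in (2) as $(x_1,x_2,x_3,z_1,z_2,z_3)$, and let $t$ be uniform on $\mathbb R/7\mathbb Z$. Note that $z_l(t+1)=\omega^lz_l(t)$.

*Step 1: the curves are centered embeddings.* Each floor function jumps only where its coefficient vanishes on a neighborhood, so $\iota_k$ is smooth. Off $\mathcal I_1$, the argument of $z_1\ne0$ determines $t$. On $\mathcal I_1=\{z_1=0\}$, the argument of $z_3\ne0$ determines $t$ modulo $7/3$. This suffices because $t\pm7/3\notin\mathcal I_1$. Both arguments have nonzero derivative, so $\iota_k$ is an embedding. The law of $\iota_k(t)$ thus has a smooth positive density with respect to arc length. Finally, $\sum_{j\in\mathbb Z_7}\iota_k(t+j)=0$, so the law is centered.

*Step 2: equal spectra.* The sets $L_j=\{1,2,4\}+j\subset\mathbb Z_7$ are the lines of the Fano plane. The permutation $\pi_1$ fixes $L_0,L_4,L_6$, exchanges $L_1$ with $L_5$, and exchanges $L_2$ with $L_3$. That is, $\pi_1(L_j)=L_{\pi_2(j)}$.

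The incidence matrix $D=[1\{i\in L_j\}]_{i,j}$ is circulant. It is invertible because $D^\top D=2I+\mathbf 1\mathbf 1^\top$. If $P_k$ is the permutation matrix of $\pi_k$, then $P_1D=DP_2$.

A rotation-invariant kernel depends only on $|x|$, $|y|$ and $\langle x,y\rangle$. For $t,t'\in[0,1)$, consider
$$\mathsf K_k(t,t')=\big[K(\iota_k(i+t),\iota_k(j+t'))\big]_{i,j\in\mathbb Z_7}.$$
The norms involved do not depend on $i$, $j$ or $k$. There are two cases.

- Suppose one of $t,t'$ lies in $\mathcal I_0$ and the other in $\mathcal I_1$. The $z$-coordinates contribute nothing to the inner product, which depends on $i,j$ only through whether $i=\pi_k(j)$. Hence $\mathsf K_k=c\mathbf 1\mathbf 1^\top+c'P_k$, with $c,c'$ independent of $k$.
- Otherwise the inner product depends on $i,j$ only through $i-j$, and not on $k$, since $\langle v_{\pi_k(i)},v_{\pi_k(j)}\rangle=\langle v_i,v_j\rangle$. Hence $\mathsf K_1=\mathsf K_2$ is circulant.

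In both cases $\mathsf K_1D=D\mathsf K_2$. Acting pointwise on $L^2([0,1);\mathbb R^7)$, the invertible matrix $D$ intertwines the two integral operators. Taking $K\equiv1$ shows that it also commutes with centering. The centered operators are therefore similar, and have the same eigenvalues with multiplicity.

*Step 3: non-congruence.* A congruence induces a measure-preserving homeomorphism of $\mathbb R/7\mathbb Z$, that is, a map $t\mapsto\pm t+c$. It must preserve
$$|\iota_k|^2=\beta_0^2+\beta_1^2+\tfrac54\alpha_0^2+\epsilon^2\alpha_1^2.$$
The set $\{|\iota_k|^2\ge16\}$ is a nonempty subset of $\mathcal I_0$. The set $\{|\iota_k|^2\ge4\}$ lies in $\mathcal I_0\cup\mathcal I_1$ and meets $\mathcal I_1$.

A reflection preserving the first set has $c\in[0.2,0.4]+\mathbb Z$. It sends $\mathcal I_1$ into $[-0.3,0]+\mathbb Z$, so it cannot preserve the second set. For a translation, every multiple of $c$ must lie in $[-0.1,0.1]+\mathbb Z$, so $c\in\mathbb Z$.

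Comparing inner products between long and short excursions then gives $\pi_2(j+c)=\pi_1(j)+c$. The fixed points of $\pi_1$ form the line $L_0$, so those of $\pi_2$ would form $L_c$. But they are $\{0,4,6\}$, which is not a line.

*Step 4: distinct principal variances.* By Step 2 with the linear kernel, it suffices to treat $k=1$. For complex random variables $\zeta,\zeta'$, their real $2\times2$ cross-moment matrix is the map
$$w\mapsto\tfrac12\big(\mathbb E[\zeta\bar\zeta']\,w+\mathbb E[\zeta\zeta']\,\bar w\big).$$
Its singular values are distinct exactly when both expectations are nonzero.

First consider $(x_1,x_2,x_3,z_1,z_2)$. Summing over integer shifts of $t$ shows that all their second moments without conjugation vanish. Their Hermitian covariance is block diagonal, with blocks on $(x_1,z_1)$, $(x_2,z_2)$ and $x_3$ equal to
$$\begin{pmatrix}h&c\\\bar c&g\end{pmatrix},\qquad\begin{pmatrix}h&c/2\\\bar c/2&g/4\end{pmatrix},\qquad h.$$
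Here $h=\frac13\int_0^1(\beta_0^2+\beta_1^2)$, $g=\int_0^1\alpha_0^2$, and $c=3^{-1/2}\int_0^1\beta_0\alpha_0\,\omega^{-t}dt$, which has positive real part. The blocks are positive definite because $x_l$ and $z_l$ are not proportional.

As $c\ne0$, each $2\times2$ block has two distinct eigenvalues, both different from $h$, and its eigenvectors have nonzero $x$-component. A common eigenvalue $\nu$ of the two blocks would satisfy $\nu(h-\nu)=0$, which is impossible. Thus the real $10\times10$ covariance $C$ has five distinct positive eigenvalues, each with a complex line as its eigenspace.

Now put $z=z_3/\epsilon$. It has scalar covariance $g_1I_2$ and is uncorrelated with $z_1,z_2$. Its moments with $x_l$ and $\bar x_l$ are
$$\frac1{7\sqrt3}\int_0^1\alpha_1\beta_1\,\omega^{3t}dt\ \cdot\sum_{j\in\mathbb Z_7}\omega^{3j\pm l\pi_1(j)}.$$
The integral has positive real part. By irreducibility of the seventh cyclotomic polynomial, the sum vanishes only if its seven exponents are distinct modulo 7. They are not, because the slope $\{\pi_1(j)-\pi_1(i)\}/(j-i)$ takes every nonzero value modulo 7. Indeed, it equals $1,\dots,6$ at
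$$(i,j)=(1,2),\ (0,4),\ (0,2),\ (3,4),\ (0,1),\ (0,3).$$
So the cross-moment matrix $B_l$ of $z$ with $x_l$ has distinct singular values, for $l=1,2,3$.

Let $B=(B_1,B_2,B_3,0,0)$. The full covariance is
$$\begin{pmatrix}C&\epsilon B^\top\\\epsilon B&\epsilon^2g_1I_2\end{pmatrix}.$$
By Schur complementation, a double eigenvalue $\nu$ of $C$ splits into $\nu+\epsilon^2s_i^2/\nu+o(\epsilon^2)$, where $s_1,s_2$ are the singular values of $B$ on the eigenspace. They are distinct, since this restriction is some $B_l$ composed with multiplication by a nonzero complex number.

The remaining two eigenvalues are $\epsilon^2$ times those of $g_1I_2-BC^{-1}B^\top$, up to $o(\epsilon^2)$. With $\kappa=2/(h-|c|^2/g)$,
$$BC^{-1}B^\top=\kappa\,BB^\top+(2/h-\kappa)\,B_3B_3^\top.$$
The map $v_j\mapsto v_{\pi_1(j)}$ extends to an orthogonal map of $\mathbb R^6$. So $BB^\top$ is unchanged if $\pi_1$ is replaced by the identity, in which case it is scalar. Since $\kappa\ne2/h$ and $B_3B_3^\top$ is not scalar, the last two eigenvalues are also distinct for small $\epsilon$.

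The covariance is nonsingular as well. Indeed, $(z_1,z_2,z_3)$ spans $\mathbb R^6$ at integer $t$, where $x=0$, and the $v_j$ span the other $\mathbb R^6$.

*Step 5: higher dimensions.* Let $\mathcal D_1,\dots,\mathcal D_{12}$ be the common principal variances of the two curves. Choose $c_1,\dots,c_m>0$ so that the $12m$ numbers $c_i^2\mathcal D_j$ are distinct and sum to one. For $\mathbf k\in\{1,2\}^m$, take the law of
$$\big(c_1\iota_{k_1}(t_1),\dots,c_m\iota_{k_m}(t_m)\big),$$
with independent uniform $t_i$. These laws have property 1 of the theorem.

When one $k_i$ is changed, the other factors only add constants to the squared norms and inner products in Step 2. That argument is unaffected, so all $2^m$ laws have the same spectra. A congruence between two of them preserves the covariance eigenvalues, which are distinct, and hence preserves each factor $\mathbb R^{12}$. By Step 3, the two laws then have the same $\mathbf k$. ∎
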